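# Stochastic Shortest Path Problem with Failure Probability Bounded after Every History

Claude

*Autonomous unpublished manuscript*

## Abstract

If the failure probability of a task is bounded only at the initial state, an optimal policy may sacrifice unlucky episodes. We study the stochastic shortest path problem in which the conditional failure probability must respect a bound after every history. Although there are infinitely many constraints, we show that the expected cost can be minimized exactly in polynomial time, with arbitrary cycles and no discounting. The optimal policy ranks the states and remembers only the smallest rank visited. We also minimize exactly the mean cost of successful episodes, in exponential time. With two separately bounded types of failure the expected-cost problem is PSPACE-hard, and with three even feasibility is undecidable.

## 1 Introduction

In a stochastic shortest path problem (SSP), a controller steers a Markov decision process (MDP) to a terminal state at the least expected cost (Bertsekas and Tsitsiklis, 1991). When dead-ends are unavoidable, cost must be weighed against the risk of never arriving. Kolobov et al. (2012) and Teichteil-Königsbuch (2012) first maximize the success probability and then minimize the mean cost of successful episodes (S³P). Trevizan et al. (2017) also charge for failed episodes (MCMP). To obtain less cautious behavior, Otsubo (2024) admitted every policy that fails with probability at most $\epsilon$, and solved discounted approximations of both problems by mixing deterministic policies.

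Such a bound describes only the start of an episode. After a coin toss or an unlucky transition, the policy may drive into an obstacle on purpose. Haviv (1996) pointed out this kind of inconsistency in constrained MDPs. Geibel and Wysotzki (2005) bounded the risk state by state and gave a heuristic for stationary policies. Chen and Blankenship (2004) and Chow and Pavone (2015) restore dynamic programming by carrying a continuous risk budget.

The closest work is that of Zhang, Cheng and Conitzer (2022), who require an agent's expected future utility to be nonnegative after every history. Their polynomial-time algorithm is exact for a finite horizon, and has an additive error for a discounted infinite horizon. The fact that the multiplier of such a constraint rises only when the constraint binds is classical in contract theory (Harris and Holmström, 1982; Marcet and Marimon, 2019). Running maxima of an index also appear in El Karoui and Meziou (2008). The computational difficulty is that, on a cycle, the trade-off curves of the states depend on one another.

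In this paper we bound the failure probability after every history and prove the following.

- For the MCMP objective, an exactly optimal policy is computable in polynomial time (Theorem 1). We remove the circular dependence by fixing states in decreasing order of their multipliers, much as Varaiya et al. (1985) compute Gittins indices. This also solves exactly the infinite-horizon problem of Zhang et al. with a common discount factor.
- For the S³P objective with positive costs, the optimum is rational and is attained with finite memory. It is computable in exponential time (Theorem 2).
- The memory in Theorem 1 is necessary (Theorem 3), and so is its restriction to one type of failure, unless P = PSPACE (Theorem 4).

Section 2 defines the problem and Section 3 gives its solution. Section 4 works through a small motion planning example, and Section 5 concludes. The proofs are in Appendixes A–E.

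## 2 Constrained SSP Problem with Conditional Failure Probability

### 2.1 Model

The state set $\mathcal X$ consists of a terminal state $0$, a dead-end $d$ and $n$ other states. Both $0$ and $d$ are absorbing and cost-free. Each state $x$ has finitely many actions. An action $u$ draws the next state $x'$ and a cost $g\ge0$ from a finite distribution, with expectation $E_{x,u}$. The cost of step $t$ is $g_t$, and $r_t=\sum_{s<t}g_s$. An episode succeeds if it reaches $0$. Otherwise it fails, whether or not it reaches $d$.

Each state has a tolerance $\epsilon(x)\in[0,1]$. We write $b(x)=1-\epsilon(x)$, with $b(0)=1$ and $b(d)=0$. All data are rational and encoded in binary.

### 2.2 Policy

A policy draws $u_t$ from a distribution depending on the history $H_t=(x_0,r_0,u_0,\dots,x_t,r_t)$. It is stationary if this distribution depends only on $x_t$. A policy that uses private coins is identified with the policy that induces the same law on histories.

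### 2.3 Dead-Ends

Let $\mathcal D$ be the largest subset of $\{x:\epsilon(x)=1\}$ in which every state has an action that surely stays in the subset. These are the states at which the task may be abandoned. They correspond to the attention states of Otsubo (2024). We make abandoning explicit: each state of $\mathcal D$ has a *give-up action*, which leads to $d$ at no cost.

### 2.4 Objective Functions

For a policy started at $x$, let $v=\Pr(\text{success})$ and $m=E[r_\infty;\ \text{success}]$. The two objectives are
$$J_{\rm MCMP}=E[r_\infty],\qquad J_{\rm S^3P}=m/v .$$
We call them case (M) and case (S).

### 2.5 Constraint

Put $\nu_t=\Pr(\text{success}\mid H_t)$. A policy is *admissible* if
$$\nu_t\ge b(x_t)\quad\text{almost surely, for all }t\ge0. \tag{1}$$
Let $\Pi_x$ be the set of admissible policies started at $x$. We minimize either objective over $\Pi_x$.

The continuation of an admissible policy after a history of positive probability is admissible. If (1) holds when we also condition on private coins, it holds without them. In particular, mixtures of admissible policies are admissible.

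The constraint of Otsubo (2024) is a special case: give a fresh copy of the initial state the tolerance $\epsilon$, and all other non-terminal states the tolerance 1.

**Lemma 1.**

(i) *In polynomial time one can delete states and actions that no admissible policy uses, so that the following holds. The maximal success probability $\bar v$ satisfies $\bar v\ge b$, and it is attained at all states by a deterministic stationary policy $\bar\mu$ that is absorbed almost surely.*

(ii) *Under an admissible policy, almost every episode that is never absorbed satisfies $\nu_t\to0$ and $x_t\in\mathcal D$ for all large $t$.*

From now on we assume that this deletion has been made.

## 3 Exact Solution

### 3.1 Case (M)

The algorithm maintains a set $S\supseteq\{0,d\}$ of *fixed* states, each with a number $c(y)$. Initially $S=\{0,d\}$ and $c(0)=c(d)=0$. Let $R=\mathcal X\setminus S$, and let $\sigma$ be the hitting time of $S$.

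A stationary policy $\mu$ on $R$ is *proper* if $\sigma<\infty$ almost surely from every state. For such a policy, put
$$v^\mu(x)=E[b(x_\sigma)],\qquad c^\mu(x)=E[r_\sigma+c(x_\sigma)] .$$
We call $\mu$ *safe* if $v^\mu\ge b$ on $R$. We call it *$\lambda$-optimal* if it minimizes $c^\mu(x)-\lambda v^\mu(x)$ among proper stationary policies, for every $x\in R$. Thus $\lambda$ is a price of success.

For $k=1,2,\dots$, while $R\ne\emptyset$, perform the following stage.

1. Let $\theta_k$ be the least $\lambda\ge0$ for which a safe $\lambda$-optimal policy exists.
2. If $\theta_k=0$, let $\mu_k$ be a deterministic such policy. Give every $x\in R$ the rank $k$, put $c(x)=c^{\mu_k}(x)$, and stop.
3. Otherwise, find a safe $\theta_k$-optimal policy $\mu_k$ that randomizes in at most one state and has $v^{\mu_k}(y)=b(y)$ for some $y\in R$. Give $y$ the rank $k$, put $c(y)=c^{\mu_k}(y)$, and move $y$ to $S$.

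Until absorption, the policy $\pi^*$ draws
$$u_t\sim\mu_{k_t}(x_t),\qquad k_t=\min_{s\le t}\operatorname{rank}(x_s). \tag{2}$$

**Theorem 1.** *The algorithm is well defined and can be executed exactly in polynomial time, with $O(n^2)$ linear programs. Its prices satisfy $\theta_1\ge\theta_2\ge\cdots$. For every initial state $x$, the policy $\pi^*$ is admissible and*
$$J_{\rm MCMP}(x;\pi^*)=c(x)=\min_{\pi\in\Pi_x}J_{\rm MCMP}(x;\pi).$$

A single policy therefore serves all initial states. It has at most $n$ memory states and changes its memory at most $n-1$ times per episode. Zero-cost cycles are allowed.

**Corollary 1.** *Consider a finite infinite-horizon MDP with two rational reward functions and a common rational discount factor. Require that, after every history, the expected discounted future value of the second reward be at least a given rational function of the current state. In polynomial time one can decide feasibility and compute a policy that exactly maximizes the expected discounted first reward.*

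### 3.2 Case (S)

Here accumulated cost counts only if the episode succeeds. Each payment therefore lowers the price of success, while the constraint pushes it up.

**Theorem 2.** *Suppose that every transition between non-absorbing states has positive cost, and that $\epsilon(x_0)<1$. Then $J^*=\min_{\pi\in\Pi_{x_0}}J_{\rm S^3P}(x_0;\pi)$ exists and is rational.*

*There are indices $\theta_x\in\mathbb Q\cup\{+\infty\}$ and an optimal finite-memory policy that maintains the price*
$$\hat z_0=\max\{J^*,\theta_{x_0}\},\qquad \hat z_{t+1}=\max\{\hat z_t-g_t,\ \theta_{x_{t+1}}\}. \tag{3}$$
*While the price is finite, the action is determined by $x_t$, $\hat z_t$ and one bit, which is redrawn only when $\hat z_t=\theta_{x_t}$. Once the price is infinite, the policy maximizes the success probability. The value, the indices and the policy are computable in exponential time.*

Conditional expectations are PSPACE-hard to optimize even without a constraint (Baier et al., 2017), so a polynomial-time algorithm is not expected. Our bound on the prices adapts their idea of a saturation point.

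### 3.3 Necessity of Memory

**Theorem 3.** *Fix a rational $\epsilon\in(0,1)$, and consider case (M) with tolerance $\epsilon$ at every non-absorbing state.*

(i) *For every $n\ge4$ and every $\kappa$, there is an acyclic instance with a state at which any admissible policy within a factor $\kappa$ of the optimum uses at least $n-2$ different action distributions.*

(ii) *Minimizing the cost over admissible stationary policies, randomized or not, is NP-hard.*

### 3.4 Several Types of Failure

Replace $d$ by dead-ends $d_1,\dots,d_q$, without adding give-up actions. Call a policy admissible if $\Pr(\text{reach }d_i\mid H_t)\le\epsilon_i(x_t)$ almost surely for all $i$ and $t$.

**Theorem 4.**

(i) *For $q=2$, comparing the least expected cost with a rational threshold is PSPACE-hard, even for acyclic MDPs.*

(ii) *For $q=3$, the existence of an admissible policy is undecidable, even if every policy is absorbed almost surely.*

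Policy synthesis for general probabilistic branching-time specifications was known to be undecidable (Brázdil et al., 2006). Part (ii) uses only upper bounds on three absorption probabilities. Its proof encodes counters by extreme points of a convex set, an idea used by Chodil and Kučera (2024).

## 4 Motion Planning Example

### 4.1 Problem Settings

A robot starts at $A$. At no cost, it reaches a junction $C$ with probability $0.95$ and slips into a narrow passage $B$ otherwise.

At $C$, a detour costs 20 and is safe. A shortcut costs 10 and ends in a collision with probability $0.1$.

At $B$, the robot can drive into the wall at no cost. It can instead pay 190 for a maneuver that leads to $C$ with probability $0.95$ and to a collision otherwise. We take $\epsilon=0.05$ and case (M).

### 4.2 Solutions and Results

The first stage has $\theta_1=220$ and fixes $B$, with $c(B)=209$. The remaining stages have price 100. The robot takes the shortcut with probability $1/2$ if it reaches $C$ directly, and never after visiting $B$.

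| Requirement | Optimal cost | Failure probability at $A$ | Failure probability at $B$ |
|---|---|---|---|
| Maximal success probability | 29.45 | 0.0025 | 0.05 |
| Bound at $A$ only | 19 | 0.05 | 1 |
| Bound after every history | 24.7 | 0.05 | 0.05 |

The second policy crashes deliberately whenever it slips. The third respects the tolerance throughout and is still cheaper than the safest policy.

## 5 Conclusion

We solved the SSP with a failure bound after every history exactly, for both the MCMP and the S³P objectives. In the first case the solution takes polynomial time, and its only memory is a running minimum of ranks. The policies rely on commitment: every continuation is admissible, but it need not be optimal for a fresh start. Decidability with exactly two types of failure remains open.

## Appendix A: Proof of Lemma 1

(i) Compute $\bar v$ by linear programming. Delete every state that has $\bar v<b$ or no action left, and every action that can lead to a deleted state. Repeat until nothing changes. Since continuations of admissible policies are admissible, induction shows that they never use anything deleted.

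At the end $\bar v\ge b$. The set $\{\bar v=0\}$ is closed under all remaining actions and has $b=0$, so it lies in $\mathcal D$. Take a deterministic stationary policy that attains $\bar v$ everywhere, and let it give up on this set. It can reach $\{0,d\}$ from every state, so it is absorbed almost surely.

(ii) By Lévy's zero-one law, $\nu_t\to0$ on almost every failed episode. By (1), each state visited infinitely often then has $b=0$. Such a state has an action that is used infinitely often, and almost surely all successors of that action are visited infinitely often. These states therefore form a subset of $\mathcal D$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

### B.1 One stage

Fix $S$ and $\lambda$, and consider the system
$$V(x)\le E_{x,u}[g+V(x')]\quad(x\in R,\text{ all }u),\qquad V=c-\lambda b\ \text{ on }S. \tag{4}$$
We recall some standard facts (see Guillot and Stauffer, 2020). Every solution is at most $c^\mu-\lambda v^\mu$ for every proper $\mu$. The dual of maximizing $\sum_{x\in R}V(x)$ is a flow problem with unit supply at each state of $R$. It is feasible because of $\bar\mu$, and bounded because $g\ge0$. A basic optimal flow uses exactly one action at each state. This policy is proper, since a closed class in $R$ could not discharge its supply.

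By complementary slackness, (4) has a largest solution $V_\lambda$, which is the value of that policy. A proper policy is $\lambda$-optimal exactly when it uses only actions that are tight for $V_\lambda$.

Apply the same facts to the tight actions, with zero costs and terminal values $\mp b$. This gives deterministic $\lambda$-optimal policies $\mu^+_\lambda$ and $\mu^-_\lambda$ whose success vectors $v_\lambda^+$ and $v_\lambda^-$ are pointwise largest and smallest among $\lambda$-optimal policies.

There are finitely many deterministic policies. Hence $V_\lambda(x)$ is concave and piecewise linear in $\lambda$, with right derivative $-v_\lambda^+(x)$ and left derivative $-v_\lambda^-(x)$.

**Finding the price.** A safe $\lambda$-optimal policy exists exactly when $v^+_\lambda\ge b$ on $R$. The vector $v_\lambda^+$ is nondecreasing and right-continuous in $\lambda$, so $\theta_k$ exists once some $\lambda$ qualifies. In the first stage, $v_\lambda^+=\bar v\ge b$ for large $\lambda$. Later stages are treated below.

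The condition $v_\lambda^+(x)\ge b(x)$ says that $\lambda$ is at least the least maximizer of $V_\lambda(x)+\lambda b(x)$ on $[0,\infty)$. That maximizer is found by two linear programs in $(V,\lambda)$ with constraints (4). The largest of these maximizers over $x\in R$ is $\theta_k$. If $\theta_k=0$, take $\mu_k=\mu_0^+$.

**Finding the policy.** Let $\theta=\theta_k>0$. Then $\mu_\theta^+$ is safe. The policy $\mu_\theta^-$ is not, because $v_\lambda^+=v_\theta^-$ for $\lambda$ slightly below $\theta$.

Change $\mu_\theta^+$ into $\mu_\theta^-$ one state at a time, in increasing order of distance to $S$ in the transition graph of $\mu_\theta^-$. A changed state can reach $S$ through changed states, and an unchanged state can reach $S$ or a changed state. Every intermediate policy is thus proper, and hence $\theta$-optimal.

Choose consecutive policies $\mu'$ and $\mu''$, with $\mu'$ safe and $\mu''$ unsafe. They differ at one state $w$. Let $\mu^a$ play $\mu''(w)$ with probability $a$ at each visit to $w$, and otherwise agree with $\mu'$. It is proper and $\theta$-optimal. Splitting episodes at visits to $w$ gives
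$$v^{\mu^a}(x)=A(x)+B(x)\,\frac{(1-a)s'+as''}{(1-a)q'+aq''}.$$
Here $A$ and $B$ do not depend on $a$. The numbers $q',q''>0$ are the probabilities of reaching $S$ from $w$ before returning to $w$, and $s',s''$ are the corresponding contributions to $E[b(x_\sigma)]$.

Take the largest $a$ for which $\mu^a$ is safe. Then $a<1$, and $a$ is the unique solution of an equation $v^{\mu^a}(y)=b(y)$. After clearing the denominator, this equation is linear. We set $\mu_k=\mu^a$.

**Passing to the next stage.** After $y$ is fixed, the old $V_\theta$ still solves (4), since $V_\theta(y)=c(y)-\theta b(y)$. The restriction of $\mu_k$ is proper and has the same vectors $v^{\mu_k}$ and $c^{\mu_k}$ as before. It is therefore safe and $\theta$-optimal in the new stage. So $\theta_{k+1}$ exists and $\theta_{k+1}\le\theta_k$.

### B.2 Admissibility and running time

Let $R_k$ be the set $R$ in stage $k$. We claim that from $x\in R_k$ with memory $k$, policy (2) is absorbed almost surely, succeeds with probability $v^{\mu_k}(x)$, and has cost $c^{\mu_k}(x)$.

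The policy follows $\mu_k$ until it reaches $0$, $d$, or a state $y$ of rank $j<k$. In the last case the memory becomes $j$. By induction, the continuation has success probability $v^{\mu_j}(y)=b(y)$ and cost $c(y)$. This proves the claim. Each $\mu_k$ is safe, so $\pi^*$ is admissible, and its cost from $x$ is $c(x)$.

The equation for $a$ involves only $b$ and hitting probabilities of deterministic policies. It does not involve $c$. The encoding length of $\mu_k$ is therefore bounded by one polynomial in the input size, for all $k$.

By the claim, the numbers $c(y)$ are expected costs in an absorbing Markov chain with $O(n^2)$ states and entries of polynomial length. They too have polynomial length. Thus each of the at most $n$ stages solves $O(n)$ linear programs of polynomial size.

### B.3 Optimality

Let $V^k$ denote $V_{\theta_k}$ in stage $k$, and write $J=J_{\rm MCMP}$. We prove by induction on $k$ that
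$$J-\theta_kv\ge V^k(x)\qquad\text{for all }x\in\mathcal X,\ \pi\in\Pi_x. \tag{5}$$

First let $x$ be a fixed state. For $x\in\{0,d\}$ we have equality. If $x$ has rank $j<k$, the induction hypothesis, $\theta_j\ge\theta_k$ and $v\ge b(x)$ give
$$J-\theta_kv=(J-\theta_jv)+(\theta_j-\theta_k)v\ge c(x)-\theta_kb(x)=V^k(x).$$

Now let $x\in R_k$. By (4),
$$V^k(x)\le E[r_{\sigma\wedge T}+V^k(x_{\sigma\wedge T})]\qquad\text{for every }T.$$
The give-up action shows that $V^k\le0$ on $\mathcal D\cap R_k$. By Lemma 1(ii), $\limsup_T V^k(x_T)\le0$ almost surely on $\{\sigma=\infty\}$. Monotone convergence and the reverse Fatou lemma yield
$$V^k(x)\le E[r_\sigma+\mathbf 1_{\sigma<\infty}V^k(x_\sigma)].$$
The continuation at time $\sigma$ is admissible and starts at a fixed state. Applying (5) to it bounds the right side by $J-\theta_kv$. This proves (5).

Finally, let $x$ have rank $k$. If $\theta_k>0$, then (5) gives $J\ge c(x)+\theta_k(v-b(x))\ge c(x)$. If $\theta_k=0$, it gives $J\ge c(x)$ directly. ∎

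### B.4 Proof of Corollary 1

Let $\gamma$ be the discount factor, and normalize discounted sums by $1-\gamma$. After an increasing affine change, the second reward $a$ and all thresholds lie in $(0,1)$. Use the thresholds as $b$.

At each step, go to $0$ with probability $(1-\gamma)a$, go to $d$ with probability $(1-\gamma)(1-a)$, and otherwise make the original transition. Charge a large constant minus the first reward. Then $\mathcal D=\{d\}$, and before absorption $\nu_t$ is the normalized future value of the second reward. The expected cost is a constant minus the discounted first reward. Lemma 1 and Theorem 1 apply. ∎

## Appendix C: Proof of Theorem 2

Scale the costs to integers, and let $G$ be the largest. Transitions between non-absorbing states now cost at least 1. For every policy, $m=\sum_tE[g_t\nu_{t+1}]$.

### C.1 Normalization

Apply Theorem 1 with cost 1 for entering $0$ and no other cost. It gives the least success probability in each $\Pi_x$, and a policy attaining it. Replace $b(x)$ by this least value. This changes no $\Pi_x$, and $b$ is still zero on $\mathcal D$.

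Apply Theorem 1 again, with $\bar v$ in place of $b$ and with cost $g\,\bar v(x')$. A policy of maximal success probability has $\nu_t=\bar v(x_t)$. We thus obtain the least value $\bar m(x)$ of $m$ among these policies, and a policy $\bar\pi$ attaining it.

Both policies define absorbing chains of polynomial size. Their values of $m$ are therefore bounded, at all states, by an integer $M$ of polynomial length.

Call $x$ *rigid* if $b(x)=\bar v(x)$; this includes $0$ and $d$. For rigid $x$ put $\theta_x=+\infty$. In this appendix, $\sigma$ is the first time at a rigid state.

### C.2 The indices

Define the finite convex functions
$$W_x(z)=\sup_{\pi\in\Pi_x}(zv-m),\qquad U_x(z)=\max_uE_{x,u}[W_{x'}(z-g)].$$
For rigid $x$ we have $W_x(z)=b(x)z-\bar m(x)$.

Let $x$ be non-rigid. The function $U_x$ is the supremum of $zv-m$ over policies that satisfy (1) for $t\ge1$. Their pairs $(v,m)$ with $m<\infty$ form a convex set, which contains a point with $v>b(x)$. Lagrange duality for the remaining constraint $v\ge b(x)$ gives
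$$\psi_x(z):=W_x(z)-b(x)z=\min_{z'\ge z}\varphi_x(z'),\qquad \varphi_x(z):=U_x(z)-b(x)z. \tag{6}$$

Let $\Delta$ be the least positive number among $b(x_0)$, the differences $\bar v(x)-b(x)$, and the numbers $|E_{x,u}b(x')-b(x)|$. Put $N=\lceil(M+G)/\Delta\rceil+1$.

**Lemma 2.** *For non-rigid $x$, the function $\varphi_x$ has a global minimizer in $[-N,N]$.*

*Proof.* Define $\psi_y=W_y-b(y)z$ for rigid states too. Every $\psi_y$ is convex and nondecreasing, and $-M\le\psi_y(z)\le0$ for $z\le0$. Hence, for $z\le0$,
$$E_{x,u}W_{x'}(z-g)-b(x)z\ \in\ z\,\big(E_{x,u}b(x')-b(x)\big)+[-M-G,\,0]. \tag{7}$$
Also $\varphi_x(0)\le0$, and $\varphi_x(z)\ge z\Delta-M>0$ for $z\ge N$.

Suppose that some action has $E_{x,u}b(x')<b(x)$. By (7), $\varphi_x>0$ on $(-\infty,-N]$. All minimizers then lie in $(-N,N)$, and the right derivative $\psi_x'$ vanishes on $(-\infty,-N]$.

Otherwise the constraint at time 0 is automatic, so $\psi_x=\varphi_x$. By (7), for $z\le-N$ only actions with $E_{x,u}b(x')=b(x)$ attain $U_x(z)$. For one of them, $\psi_x'(z)=E_{x,u}\psi'_{x'}(z-g)$.

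Rigid states have $\psi'=0$, and moves to non-rigid states cost at least 1. Therefore
$$\max_y\psi'_y(z)\le\max_y\psi_y'(z-1)\qquad(z\le-N).$$
These derivatives tend to 0 as $z\to-\infty$, because each $\psi_y$ is convex and bounded there. So they vanish on $(-\infty,-N]$. In the second case, $-N$ is thus a minimizer. ∎

Let $\theta_x\in[-N,N]$ be any minimizer of $\varphi_x$. By (6),
$$W_x(z)=\begin{cases}U_x(z),&z\ge\theta_x,\\ U_x(\theta_x)-b(x)(\theta_x-z),&z\le\theta_x.\end{cases} \tag{8}$$

### C.3 The policy

Write $f'(z,+)$ and $f'(z,-)$ for right and left derivatives. The policy arrives at a state $x$ with memory $(z,s)$, where $s\in\{+,-\}$. If $x$ is rigid, it follows $\bar\pi$ from then on. Otherwise it acts as follows.

1. If $z<\theta_x$, or if $z=\theta_x$ and $s=-$, it sets $z=\theta_x$ and redraws $s$ so that $E\,U_x'(\theta_x,s)=b(x)$. This is possible because $\theta_x$ minimizes $\varphi_x$.
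2. It chooses an action that attains $U_x(z)$ and has the one-sided derivative $U_x'(z,s)$.
3. After paying $g$, it replaces $z$ by $z-g$.

For $t\le\sigma$, let $(z_t,s_t)$ be the memory on arrival, and put
$$\tilde\nu_t=W'_{x_t}(z_t,s_t),\qquad m_t=z_t\tilde\nu_t-W_{x_t}(z_t).$$
We have $b(x_t)\le\tilde\nu_t\le1$, and convexity gives $m_t\ge-W_{x_t}(0)\ge0$.

By (8), step 1 replaces the tangent to $W_x$ by a tangent to $U_x$ with the same expected slope and intercept. Conditionally on the history and the earlier coins, for $t<\sigma$,
$$\tilde\nu_t=E[\tilde\nu_{t+1}],\qquad m_t=E[g_t\tilde\nu_{t+1}+m_{t+1}].$$
Consequently
$$E\Big[\sum_{t<\sigma}g_t\tilde\nu_{t+1}+\mathbf 1_{\sigma<\infty}\bar m(x_\sigma)\Big]\le m_0. \tag{9}$$

On $\{\sigma=\infty\}$ all costs are at least 1, so (9) forces $\tilde\nu_t\to0$. On $\{\sigma<\infty\}$ we have $\tilde\nu_\sigma=\bar v(x_\sigma)$. The bounded martingale $\tilde\nu_t$ is therefore the conditional success probability, and the policy is admissible. The left side of (9) is its value of $m$. Hence it attains $W_{x_0}(z_0)$.

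All slopes of $W_{x_0}$ are at least $b(x_0)>0$. It has a unique root $J^*$, which lies in $[0,N]$. Every admissible policy satisfies $m\ge J^*v$, and our policy with initial memory $(J^*,+)$ attains equality. It is thus optimal.

Its price after step 1 obeys (3). This price lies in $[-N,N]$ and differs by an integer from $J^*$ or from some $\theta_y$. The memory is therefore finite.

### C.4 Exact computation

Introduce unknowns $\theta_y\in[-N,N]$, where $y$ is a non-rigid state or an extra symbol $*$. As in the region construction of Alur and Dill (1994), enumerate their integer parts and the weak order of their fractional parts. There are exponentially many cases. Each case decides whether $\theta_y-k\ge\theta_x$, for all non-rigid $x$, all $y$, and all integers $0\le k\le2N+G$.

For each case, form a linear system in the $\theta_y$ and further unknowns $\omega(x,y,k)$.

- For rigid $x$, require $\omega(x,y,k)=b(x)(\theta_y-k)-\bar m(x)$.
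- If the case has $\theta_y-k\ge\theta_x$, require this inequality and $\omega(x,y,k)\ge E_{x,u}\,\omega(x',y,k+g)$ for all $u$.
- Otherwise, require $\theta_y-k\le\theta_x$ and $\omega(x,y,k)=\omega(x,x,0)-b(x)(\theta_x-\theta_y+k)$.

We claim that every solution satisfies $\omega(x,y,k)\ge W_x(\theta_y-k)$.

Run any $\pi\in\Pi_x$ with $m<\infty$, and update the triple as these constraints indicate. Let $z_t$ be its current price $\theta_y-k$, and put $Y_t=\omega(\text{current triple})-z_t\nu_t$. Passing from $(x,y,k)$ to $(x,x,0)$ does not increase $Y$, because $\nu_t\ge b(x)$. Hence, for $t<\sigma$,
$$E[Y_{t+1}-g_t\nu_{t+1}\mid H_t]\le Y_t.$$
We have $Y_\sigma=-\bar m(x_\sigma)$ when $\sigma<\infty$. The give-up action forces $\omega\ge0$ on $\mathcal D$, so Lemma 1(ii) gives $\liminf Y_t\ge0$ when $\sigma=\infty$. Since $Y$ is bounded, Fatou's lemma gives $Y_0\ge-m$. This proves the claim.

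In particular, $\omega(x,x,0)\ge U_x(\theta_x)$. Add the constraint $\omega(x_0,*,0)\le0$, which implies $\theta_*\le J^*$. Then minimize
$$\sum_{x\text{ non-rigid}}\big(\omega(x,x,0)-b(x)\theta_x\big)-\theta_* .$$
The objective is at least $\sum_x\min\varphi_x-J^*$. By (8), the true indices, together with $\theta_*=J^*$ and the true values of $W$, attain this bound in their own case.

The best solution over all cases therefore gives rational minimizers $\theta_x$, the values $U_x(\theta_x)$, and $J^*$. Each linear program has exponential size.

Finally, (8) and the definition of $U$ give all values and one-sided derivatives at the prices $\theta_y-k$, by recursion from large $k$ to small $k$. They determine the actions and coin probabilities of C.3 in exponential time. ∎

## Appendix D: Proof of Theorem 3

Costs that are not mentioned are zero.

(i) Let $k=n-2$ and $L\ge2$. The initial state moves to $y_j$ with probability $L^{-j}$, for $1\le j\le k$, and to $0$ otherwise. Put $f_j=\epsilon2^{-j}$. State $y_j$ moves to a common state $h$ with probability $(1-\epsilon)/(1-f_j)$, and to $d$ otherwise. At $h$, action $j$ costs $L^j$, fails with probability $f_j$, and succeeds otherwise.

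Playing action $j$ after $y_j$ is admissible and costs at most $k$. Any admissible distribution used after $y_j$ fails with probability at most $f_j$. It therefore puts weight at least $1/2$ on actions $j,\dots,k$. If it is also used after $y_i$ with $i<j$, the expected cost is at least $(1-\epsilon)L/2$. This exceeds $\kappa k$ for large $L$.

(ii) Take a graph with $p\ge2$ vertices and at least one edge, and put $\eta=1/(2p)$. The initial state moves to a uniformly random vertex with probability $1-\eta$, and to a uniformly random edge otherwise.

A vertex has a safe action, which costs 1 and succeeds. It also has a free action, which fails with probability $\epsilon$ and succeeds otherwise. At an edge, the policy selects an endpoint. The episode then fails with probability $\epsilon$ and otherwise moves to that endpoint.

Under an admissible stationary policy, the vertices that play safe with probability 1 cover all edges. Let $\tau$ be the minimum size of a vertex cover. The least stationary cost lies between $(1-\eta)\tau/p$ and $(1-\eta)\tau/p+\eta$. Since $\eta<(1-\eta)/p$, it determines $\tau$. ∎

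## Appendix E: Proof of Theorem 4

### E.1 Changing a price

For a large $L$, describe a policy by the vector $w\in\mathbb R^3$ with $w_i=L(1-8\Pr(\text{reach }d_i))$ for $i\le q$. When $q=2$, let $w_3$ be $L$ minus the expected cost. Tolerances become lower bounds on coordinates, which we call *floors*.

We build MDPs from choice states, chance states and *constants*. A constant ends the episode by a lottery with a prescribed vector in $[-L,L]^3$. Only constants have costs. States have no floors unless specified. Let $h_x(\lambda)$ be the supremum of $\lambda\cdot w$ over admissible policies from $x$.

Let $i\le q$, and let $\ell(\lambda)$ be a linear form that does not involve $\lambda_i$. Define the vector $\xi$ by $\lambda\cdot\xi=\lambda_i-\ell(\lambda)$. Let $\lambda'$ be $\lambda$ with $\lambda_i$ replaced by $\ell(\lambda)$.

A *transfer* to $y$ is a state $x$ with floor $w_i\ge0$. With equal probabilities, it moves to $y$ or to a choice between the constants $\pm B\xi$, where $B$ is large. Since $\lambda'\cdot\xi=0$,
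$$h_x(\lambda)\le\tfrac12h_y(\lambda')\qquad\text{whenever }\lambda_i\le\ell(\lambda). \tag{10}$$

Conversely, let $w$ be a vector at $y$ with $|w_i|\le B$. Randomizing between the two constants produces the vector $\tilde w=\frac12(w-w_i\xi)$ at $x$. It satisfies
$$\tilde w_i=0,\qquad\lambda\cdot\tilde w=\tfrac12\lambda'\cdot w\quad\text{for all }\lambda. \tag{11}$$

### E.2 Two types

Consider an acyclic MDP with nonnegative integer weights and a goal. Comparing the maximum of $E[\text{total weight};\ \text{goal is reached}]$ with a rational threshold is PSPACE-hard (Piribauer and Baier, 2020). Pad all paths to a common length $H$.

Let $f_x(t)$ be this maximum from $x$ when weight $t$ has already been collected. Then $f_x(t)=\max_uE_{x,u}f_{x'}(t+g)$, where $g$ is the weight. Also $f(t)=t$ at the goal and $f=0$ at the other final states.

Replace the goal by the constant $(1,0,0)$ and the other final states by $(0,0,0)$. On each transition of weight $g$, insert a transfer with $i=2$, $\ell=\lambda_1$, followed by one with $i=1$, $\ell=\lambda_2+g\lambda_3$. For $0\le s\le t$, they raise the price by
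$$(t,s,1)\to(t,t,1)\to(t+g,t,1).$$

Let $G$ be the largest weight, $B=(1+G)^{2H}$ and $L=(1+G)B$. Each use of (11) multiplies the maximum norm by at most $1+G$, so $B$ is large enough. Backward induction with (10) and (11) gives $h_x(t,s,1)=4^{-j}f_x(t)$ when $j$ steps remain. The least expected cost is $L-4^{-H}f_{x_0}(0)$. This proves (i).

### E.3 Three types

For $t\in[1,2]$, put
$$\Gamma(t)=(2t,-t^2,0),\qquad\delta_x(t)=\sup_{s\in[0,1]}h_x(t,1,s)-t^2.$$
The constant $\Gamma(t_0)$ has $\delta(t)=-(t-t_0)^2$. Write $x\vee y$ for a choice and $x\wedge y$ for a fair chance move. Then $\delta_{x\vee y}=\max(\delta_x,\delta_y)$ and $\delta_{x\wedge y}\le(\delta_x+\delta_y)/2$.

**Affine maps.** Let $\phi(t)=at+e$, with $1/3\le a\le3$ and $e\ne0$. Let $I=[\alpha,\beta]$ be the set of $t\in[1,2]$ with $\phi(t)\in[1,2]$. Put $K=100$.

Consider a chain of three transfers leading to $y$. They act on coordinates $3,1,2$, with forms $\lambda_1$, $K(a\lambda_3+e\lambda_2)$ and $(\lambda_1-Ka\lambda_3)/e$. The price changes by
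$$(t,1,s)\to(t,1,t)\to(K\phi(t),1,t)\to(K\phi(t),K,t).$$
For $t\in I$ and $s\in[0,1]$, no coordinate decreases.

For $0<\eta\le a^{-2}$, define a chance state $F_{\phi,\eta}(y)$ with floors $w_1\ge2\alpha$ and $w_2\ge-\beta^2$. It moves

- to this chain, with probability $8\eta/K$;
- to the state $P$ defined below, with probability $1-\eta a^2$;
- with the remaining positive probability, to a constant whose weighted contribution is $-\eta(2ae,e^2,0)$.

By (10), the state $x=F_{\phi,\eta}(y)$ satisfies
$$\delta_x(t)\le\eta\,\delta_y(\phi(t))+(1-\eta a^2)\delta_P(t)\qquad(t\in I). \tag{12}$$
For $t<\alpha$, use the first floor to raise the first price to $\alpha$. For $t>\beta$, use the second floor to raise the second price to $t/\beta\le2$. This gives, respectively,
$$\delta_x(t)\le\delta_x(\alpha)-(t-\alpha)^2,\qquad \delta_x(t)\le(t/\beta)\,\delta_x(\beta)-(t-\beta)^2. \tag{13}$$

Conversely, for $t\in I$, the vectors $\Gamma(\phi(t))$ at $y$ and $\Gamma(t)$ at $P$ produce $\Gamma(t)$ at $x$. Indeed, by (11), the resulting vector has the following inner product with every $(t',1,s)$:
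$$\eta\big(\phi(t')^2-a^2(t'-t)^2\big)+(1-\eta a^2)\big(t'^2-(t'-t)^2\big)-\eta(2aet'+e^2)=t'^2-(t'-t)^2 .$$
All floors are met, and the intermediate vectors are bounded uniformly in $t$. We use finitely many maps $\phi$, and choose $B$ and then $L$ large enough for all of them.

**The machine.** Take a two-counter machine started with zero counters. Whether it halts is undecidable (Minsky, 1967). Name its counters 2 and 3, and encode their values $(i,j)$ by $t=1+2^{-i}3^{-j}$.

Abbreviate $F_a=F_{\phi,1/20}$ for $\phi(t)=1+a(t-1)$. Define
$$P=F_{2t-1,\,1/4}(P)\vee F_{2t-2,\,1/4}(P),$$
$$T_p=\Gamma(2)\vee F_p(T_p)\quad(p=2,3),\qquad T=\Gamma(2)\vee F_2(T)\vee F_3(T).$$
Each instruction has a state $Q$.

- For "increment counter $p$ and go to $Q'$", put $Q=F_{1/p}(Q')$.
- For "if counter $p$ is zero go to $Q'$, otherwise decrement it and go to $Q''$", put
$$Q=\big(T_{5-p}\wedge F_{1/2}(F_2(Q'))\big)\vee F_p(T\wedge Q'').$$
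- For "halt", put $Q=\Gamma(1)$.

The initial state has floors $w\ge\Gamma(2)$ and leads to the first instruction $Q_0$. Every cycle passes through an $F$-state, so every policy is absorbed almost surely.

**An admissible policy implies that the machine does not halt.** All vectors are bounded. By (12) and (13), $\sup\delta_P^+\le\frac12\sup\delta_P^+$, so $\delta_P\le0$.

Now consider all subexpressions in the definitions of $T_p$, $T$ and the states $Q$. The same inequalities show that the supremum of $\delta^+$ over them is at most one tenth of itself. Hence $\delta\le0$ at all of them.

Put $Z_x=\{t:\delta_x(t)=0\}$. We obtain
$$Z_{x\vee y}\subseteq Z_x\cup Z_y,\qquad Z_{x\wedge y}\subseteq Z_x\cap Z_y,\qquad Z_{F_a(y)}\subseteq\{t\in I:\phi(t)\in Z_y\}.$$
Repeated multiplication by 2 or 3 eventually takes any $t-1>0$ above 1. So any $t>1$ in $Z_T$ encodes a pair of counter values. Likewise, any $t>1$ in $Z_{T_{5-p}}$ encodes a pair in which counter $p$ is zero.

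An admissible policy gives $2\in Z_{Q_0}$. By induction along the run of the machine, the code of each configuration lies in $Z_Q$ for its instruction $Q$. The halting instruction has $Z_Q=\{1\}$, which contains no code. So the machine does not halt.

**If the machine does not halt, an admissible policy exists.** Promise the vector $\Gamma(t)$ at each of the states above, starting from $t=2$. At an instruction, choose the branch that the machine takes. At $T$ or $T_p$, decrement a nonzero counter until $t=2$, and then choose the constant. At $P$, choose a branch whose interval contains $t$. At transfers, use (11).

The promised vectors satisfy all floors and form a bounded martingale. A constant is reached almost surely, and there the promise is exact. The promises are therefore the true conditional vectors, and the policy is admissible. ∎
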